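\documentclass{elsart}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{Separate $\lambda$-Contractive Terminal Sets for a Prescribed Inner Loop: An Exact Small Gain Condition and Its Undecidability with Two Virtual Control Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical model predictive control (MPC) with an inner loop reference model requires one $\lambda$-contractive terminal set for each loop. For discrete-time linear cascades under linear terminal laws, this paper gives a necessary and sufficient small gain condition for such sets to exist. It then proves that no algorithm can decide this condition when there are two virtual control inputs. Undecidability holds for one fixed cascade, in which the plant is a pair of integrators, the reference model is a one-step delay, and the actuator is stable and has three inputs. Only two rational entries of the inner loop feedforward gain vary, and the $l_{2}$ small gain condition holds with any desired margin. The answer does not change if the outer loop may use arbitrary nonlinear terminal laws, provided that the inner loop and the reference model remain prescribed. Consequently, neither the complexity of the sets nor the reciprocal of their contraction margin has a computable bound. In a class of systems with matched inner loop state matrices and with pole angles that are rational multiples of $\pi$, the problem is decidable for one virtual control input and undecidable for two or more.
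\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
This paper concerns a cascade in which an actuator drives a plant through a \emph{virtual control input} $v$. The controller has two layers: an outer loop requests a value $v_{des}$, and an inner loop tries to deliver it. Stability results for hierarchical MPC such as \cite{scattolini} and \cite{picasso} rely on an inner loop that is much faster than the outer loop. \cite{vermillion} removed this time scale separation by embedding a \emph{reference model} of the inner loop in the outer loop. Their scheme rests on two terminal sets, $G_{1}$ for the outer loop state and $G_{2}$ for the inner loop error. Each set must contract whatever the other loop does within its own set. This is what allows each layer to impose its own terminal constraint.

If the inner loop matches the reference model exactly, such sets always exist. Matching is generally inexact, for instance when a new inner loop is plugged in under an existing reference model. For that case, \cite{vermillion} give two different sufficient conditions:
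\begin{enumerate}
  \item An $l_{2}$ small gain condition, $\gamma_{1}\gamma_{2}<1$, for stability under the terminal laws;
  \item An inequality between Lyapunov function constants, for the existence of ellipsoidal sets $G_{1}$ and $G_{2}$.
\end{enumerate}
We ask for the exact condition under which the sets exist, and whether it can be checked. The question also arises in decentralized and compositional design, where \cite{rakovic}, \cite{nilsson}, and \cite{chen} search within parameterized families of sets or contracts. Nonconservative small gain theorems are known for stability (\cite{noroozi}), but they use a decrease over several steps and do not provide a product of sets that contracts in one step.

This paper makes three contributions:
\begin{itemize}
  \item For linear terminal laws and $q$ virtual control inputs, the sets exist if and only if both loops are stable and a loop gain $\Gamma$, formed from $q\times q$ matrices, is less than one (Proposition \ref{exact}).
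  \item Existence of the sets is undecidable for $q=2$, on a single fixed cascade whose plant is two integrators. This remains true when the outer loop terminal laws are free and possibly nonlinear (Theorem \ref{main}, the main result).
  \item Under Assumptions 4 and 5 below, $q=2$ is the exact threshold for undecidability (Corollary \ref{threshold}).
\end{itemize}
In particular, no matrix inequality or sum-of-squares program that can be computed from the data is both necessary and sufficient. The result concerns exact decisions for a prescribed inner loop and reference model. It does not exclude tests that allow a tolerance around $\Gamma=1$.

The gain $\Gamma$ is the 1-radius of a family of matrices. The relation between this radius and invariant norms is known (\cite{protasov}, \cite{morris}), and Proposition \ref{exact} combines it with the series construction of invariant sets (\cite{kolmanovsky}). The closest undecidability results are those of \cite{blondel}, on whether a joint spectral radius exceeds one, and \cite{kiefer}, on whether a sum of absolute values over matrix products exceeds a threshold. Mortality of $2\times2$ matrices has also recently been shown to be undecidable (\cite{quartz}). None of these three results is used here.

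Our construction differs from those of \cite{blondel} and \cite{kiefer} in two ways. First, a halting computation must push the gain strictly \emph{below} its threshold rather than above it. Second, the matrices are only $2\times2$, and the configuration of the simulated machine selects a \emph{time index} in the actuator's impulse response. We use the arithmetic encoding of machines due to \cite{conway} and the classical fact that a parabolic arc splits into affine copies of itself. For earlier simulations of machines by low-dimensional piecewise affine maps, see \cite{koiran}.

\section{Problem Statement}\label{problem}
Following \cite{vermillion}, we consider the cascade
\begin{eqnarray}\label{cascade}
\nonumber x_{1}(k+1)&=&A_{1}x_{1}(k)+B_{1}v(k), \\
x_{2}(k+1)&=&A_{2}x_{2}(k)+B_{2}u(k), \\
\nonumber v(k)&=&Cx_{2}(k),
\end{eqnarray}
with plant state $x_{1}\in\mathbb{R}^{n_{1}}$, actuator state $x_{2}\in\mathbb{R}^{n_{2}}$, virtual control input $v\in\mathbb{R}^{q}$, and real input $u\in U\subset\mathbb{R}^{p}$. The reference model is
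\begin{equation}\label{refmodel}
x_{f}(k+1)=A_{f}x_{f}(k)+B_{f}v_{des}(k),
\end{equation}
with $x_{f}\in\mathbb{R}^{n_{2}}$ and output $Cx_{f}$. We assume that:
\begin{itemize}
  \item \emph{Assumption 1:} $(A_{1},B_{1})$ is stabilizable, $(A_{2},B_{2})$ is controllable, and $C$ has rank $q$.
  \item \emph{Assumption 2:} $A_{f}$ is Schur, and no zero of the reference model is an eigenvalue of $A_{1}$ of modulus at least one.
  \item \emph{Assumption 3:} The origin is an interior point of $U$.
\end{itemize}
The canonical form used by \cite{vermillion} is a choice of coordinates and plays no role here.

Let $\tilde{x}=x_{2}-x_{f}$, $\tilde{v}=C\tilde{x}$, and $x_{1}^{aug}=[\,x_{1}^{T}\;\;x_{f}^{T}\,]^{T}$. Writing $+$ for the value at the next step, the outer and inner loop updates are
\begin{eqnarray}
(x_{1}^{aug})^{+}&=&A_{1}^{aug}x_{1}^{aug}+B_{1}^{aug}\tilde{v}+B_{f}^{aug}v_{des}, \label{outer}\\
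\tilde{x}^{+}&=&A_{2}\tilde{x}+(A_{2}-A_{f})x_{f}+B_{2}u-B_{f}v_{des}, \label{inner}
\end{eqnarray}
where
\[
A_{1}^{aug}=\begin{bmatrix}A_{1}&B_{1}C\\0&A_{f}\end{bmatrix},\qquad
B_{1}^{aug}=\begin{bmatrix}B_{1}\\0\end{bmatrix},\qquad
B_{f}^{aug}=\begin{bmatrix}0\\B_{f}\end{bmatrix}.
\]
The inner loop gains $K_{21}$ and $K_{22}$ are prescribed. The \emph{linear terminal laws} are
\begin{equation}\label{linear}
v_{des}=-K_{1}x_{1}^{aug},\qquad u=K_{21}v_{des}-K_{22}x_{2}.
\end{equation}
Under (\ref{linear}), $\gamma_{1}$ denotes the $l_{2}$ gain of the outer loop from $\tilde{v}$ to $v_{des}$, and $\gamma_{2}$ denotes that of the inner loop from $v_{des}$ to $\tilde{v}$. We also consider \emph{free terminal laws},
\begin{equation}\label{free}
v_{des}=\kappa(x_{1}^{aug}),\qquad u=K_{21}\alpha(x_{1}^{aug})-K_{22}x_{2},
\end{equation}
where $\kappa$ and $\alpha$ are arbitrary maps into $\mathbb{R}^{q}$. These include (\ref{linear}). They also allow the outer loop to compensate for the mismatch by sending different commands to the reference model and to the inner loop.

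We call $G_{1}$ and $G_{2}$ \emph{separate terminal sets} for given terminal laws if they are bounded, convex, contain the origin in their interiors, and there are $\lambda_{1},\lambda_{2}\in[0,1)$ such that
\begin{equation}\label{contractive}
x_{1}^{aug}\in G_{1},\ \tilde{x}\in G_{2}\quad\Longrightarrow\quad
u\in U,\ \ (x_{1}^{aug})^{+}\in\lambda_{1}G_{1},\ \ \tilde{x}^{+}\in\lambda_{2}G_{2}.
\end{equation}
This is the property that the MPC scheme of \cite{vermillion} requires. Our problem is to determine whether such sets exist.

Throughout, $z$, $\xi$, $\zeta$, and $b$ are row vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. The \emph{width} of a nonempty bounded set $S$ is
\[
\omega_{S}(z)=\sup_{x\in S}zx-\inf_{x\in S}zx .
\]
The width is a seminorm in $z$, and it is a norm if $S$ has an interior point. It is monotone in $S$, additive under Minkowski sums, and unchanged when $S$ is replaced by $-S$ or by its closed convex hull. It also satisfies $\omega_{MS}(z)=\omega_{S}(zM)$.

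\section{Deriving an Exact Small Gain Condition}\label{smallgain}
Under (\ref{linear}), the closed loop is
\begin{eqnarray}\label{closed}
(x_{1}^{aug})^{+}&=&\Phi_{11}x_{1}^{aug}+B_{1}^{aug}C\tilde{x},\\
\nonumber \tilde{x}^{+}&=&\Phi_{21}x_{1}^{aug}+\Phi_{22}\tilde{x},
\end{eqnarray}
where
\begin{eqnarray*}
\Phi_{11}&=&A_{1}^{aug}-B_{f}^{aug}K_{1},\qquad \Phi_{22}\;=\;A_{2}-B_{2}K_{22},\\
\Phi_{21}&=&(\Phi_{22}-A_{f})[\,0\;\;I\,]-(B_{2}K_{21}-B_{f})K_{1}.
\end{eqnarray*}
In this section, we reduce the search for $G_{1}$ and $G_{2}$ to a question in dimension $q$, and then we settle a case with $q=1$.

\subsection{An Arbitrary Number of Virtual Control Inputs}
An error $\tilde{v}$ that spends $i$ steps in the outer loop and $j$ steps in the inner loop returns multiplied by the $q\times q$ matrix
\begin{equation}\label{roundtrip}
R_{ij}=C\Phi_{22}^{j}\Phi_{21}\Phi_{11}^{i}B_{1}^{aug},\qquad i,j\geq0.
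\end{equation}
If $\Phi_{11}$ and $\Phi_{22}$ are Schur, these matrices are summable. For a seminorm $h$, we then define
\begin{equation}\label{operator}
(\mathcal{L}h)(z)=\sum_{i,j\geq0}h(zR_{ij}),
\end{equation}
and we define the loop gain
\begin{equation}\label{Gamma}
\Gamma=\lim_{N\to\infty}\Big(\sum_{i_{1},j_{1},\ldots,i_{N},j_{N}}\|R_{i_{1}j_{1}}\cdots R_{i_{N}j_{N}}\|\Big)^{1/N}.
\end{equation}
The limit exists because the sums are submultiplicative in $N$.

\begin{prop}\label{exact} (Exact small gain condition): Under Assumptions 1-3 and the laws (\ref{linear}), the following are equivalent:
\begin{enumerate}
  \item[(a)] Separate terminal sets exist.
  \item[(b)] $\Phi_{11}$ and $\Phi_{22}$ are Schur, and $\mathcal{L}h\leq\mu h$ for some norm $h$ and some $\mu<1$.
  \item[(c)] $\Phi_{11}$ and $\Phi_{22}$ are Schur, and $\Gamma<1$.
\end{enumerate}
When they hold, the sets can be chosen as polytopes with rational vertices.
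\end{prop}
\begin{pf}
\emph{(a) implies (b).} Let $h_{1}=\omega_{G_{1}}$ and $h_{2}=\omega_{G_{2}}$. Taking widths in (\ref{contractive}) gives
\begin{eqnarray}\label{dual}
h_{1}(\xi\Phi_{11})+h_{2}(\xi B_{1}^{aug}C)&\leq&\lambda_{1}h_{1}(\xi),\\
\nonumber h_{1}(\zeta\Phi_{21})+h_{2}(\zeta\Phi_{22})&\leq&\lambda_{2}h_{2}(\zeta).
\end{eqnarray}
Thus $\Phi_{11}$ and $\Phi_{22}$ each contract a norm, so they are Schur. Since $C$ has rank $q$, $h(z)=h_{2}(zC)$ is a norm. Iterating each line of (\ref{dual}) yields
\[
\sum_{i\geq0}h(\xi\Phi_{11}^{i}B_{1}^{aug})\leq h_{1}(\xi),\qquad
\sum_{j\geq0}h_{1}(\zeta\Phi_{22}^{j}\Phi_{21})\leq\lambda_{2}h_{2}(\zeta).
\]
Use the first inequality with $\xi=zC\Phi_{22}^{j}\Phi_{21}$, sum over $j$, and use the second with $\zeta=zC$. The result is $\mathcal{L}h\leq\lambda_{2}h$.

\emph{(b) and (c) are equivalent.} We have
\[
(\mathcal{L}^{N}h)(z)=\sum h(zR_{i_{1}j_{1}}\cdots R_{i_{N}j_{N}}).
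\]
Under (b), this is at most $\mu^{N}h(z)$. Summing over the standard basis vectors $z$ and using the equivalence of matrix norms gives $\Gamma\leq\mu$. Conversely, if $\Gamma<\mu<1$, then $h=\sum_{N\geq0}\mu^{-N}\mathcal{L}^{N}\|\cdot\|$ is a finite norm with $\mathcal{L}h\leq\mu h$.

\emph{(b) implies (a).} Let $\epsilon>0$, and let $\theta<1$ exceed the spectral radii of $\Phi_{11}$ and $\Phi_{22}$. Define the norms
\begin{eqnarray*}
h_{1}(\xi)&=&\sum_{i\geq0}\theta^{-i-1}\big(h(\xi\Phi_{11}^{i}B_{1}^{aug})+\epsilon\|\xi\Phi_{11}^{i}\|\big),\\
h_{2}(\zeta)&=&\sum_{j\geq0}\theta^{-j-1}\big(h_{1}(\zeta\Phi_{22}^{j}\Phi_{21})+\epsilon\|\zeta\Phi_{22}^{j}\|\big).
\end{eqnarray*}
Separating the first term of each series gives
\begin{eqnarray}\label{shifted}
h_{1}(\xi\Phi_{11})+h(\xi B_{1}^{aug})&\leq&\theta h_{1}(\xi),\\
\nonumber h_{1}(\zeta\Phi_{21})+h_{2}(\zeta\Phi_{22})&\leq&\theta h_{2}(\zeta).
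\end{eqnarray}
Moreover, for a constant $c_{\theta}$ that does not depend on $\epsilon$,
\[
h_{2}(zC)\leq\sum_{i,j}\theta^{-i-j-2}h(zR_{ij})+\epsilon c_{\theta}\|z\|.
\]
As $\theta\to1$, the double sum tends to $(\mathcal{L}h)(z)$ uniformly on the unit sphere, because $\|R_{ij}\|$ decays geometrically. We can therefore choose $\theta$, and then $\epsilon$, so that $h_{2}(zC)\leq h(z)$ for all $z$. Now (\ref{shifted}) implies (\ref{dual}) with $\lambda_{1}=\lambda_{2}=\theta$. Hence the symmetric convex bodies $G_{1}$ and $G_{2}$ with support functions $h_{1}$ and $h_{2}$ satisfy the two state inclusions in (\ref{contractive}).

Finally, take $c>1$ with $c\theta<1$, and replace each $G_{i}$ by a polytope with rational vertices that lies between $G_{i}$ and $cG_{i}$. The inclusions then hold with rate $c\theta$. Since $u$ is linear in the state, scaling both polytopes by a small rational factor gives $u\in U$ by Assumption 3.
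\begin{flushright}$\Box$\end{flushright}
\end{pf}
\noindent The unknown in (b) is the shape of the set of errors $\tilde{v}$ that the outer loop agrees to tolerate. For $q=1$, this set is an interval and there is no shape to choose.

\subsection{One Virtual Control Input}
We single out a class of closed loops through two further assumptions:
\begin{itemize}
  \item \emph{Assumption 4:} $A_{2}-B_{2}K_{22}=A_{f}$, so that the outer loop acts on $\tilde{x}$ only through $v_{des}$.
  \item \emph{Assumption 5:} The argument of every nonzero eigenvalue of $\Phi_{11}$ and $\Phi_{22}$ is a rational multiple of $\pi$.
\end{itemize}
Under Assumption 4, $R_{ij}=H_{2}(j)H_{1}(i)$, where
\begin{equation}\label{impulse}
H_{1}(i)=-K_{1}\Phi_{11}^{i}B_{1}^{aug},\qquad H_{2}(j)=C\Phi_{22}^{j}(B_{2}K_{21}-B_{f})
\end{equation}
are the impulse responses of the two loops.

\begin{prop}\label{scalar} (One virtual control input): Suppose that $q=1$ and Assumptions 1-4 hold. Separate terminal sets exist for (\ref{linear}) if and only if $\Phi_{11}$ and $\Phi_{22}$ are Schur and
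\begin{equation}\label{l1}
\Big(\sum_{i\geq0}|H_{1}(i)|\Big)\Big(\sum_{j\geq0}|H_{2}(j)|\Big)<1.
\end{equation}
For rational data that also satisfy Assumption 5, this condition is decidable.
\end{prop}
\begin{pf}
For scalars, the sum in (\ref{Gamma}) is the $N$th power of the left side of (\ref{l1}). The first claim thus follows from Proposition \ref{exact}.

The Schur property is decidable. By Assumption 5, trying $r=1,2,\ldots$ finds an $r$ for which $\Phi_{11}^{r}$ and $\Phi_{22}^{r}$ have only nonnegative real eigenvalues. Fix a residue $i_{0}$ modulo $r$. Beyond a computable index, $H_{1}(i_{0}+rj)$ is a finite sum of terms $c\,j^{d}\rho^{j}$, with computable real algebraic numbers $c$ and $\rho\in(0,1)$. Either this sum vanishes identically, or its dominant term fixes its sign beyond another computable index. The remaining tail of $\sum_{j}|H_{1}(i_{0}+rj)|$ is then, up to sign, a matrix geometric series with a rational sum. The same applies to $H_{2}$. Both factors in (\ref{l1}) are therefore rational numbers that can be computed exactly.
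\begin{flushright}$\Box$\end{flushright}
\end{pf}

\section{Deriving an Actuator from a Register Machine}\label{construction}
We now construct a cascade with $q=2$. We first encode a machine as a partition of $[0,1]$, then turn the partition into a family of $2\times2$ matrices, and finally realize this family as the impulse response of a stable actuator.

\subsection{Encoding the Machine as a Partition}
We start from a classical fact (\cite{minsky}, \cite{conway}), whose short derivation we recall.

\begin{prop}\label{conway} (Arithmetic form of the halting problem): There exist an integer $m$, positive rationals $f_{1},\ldots,f_{m}$, and a union $\mathcal{H}$ of residue classes modulo $m$ with the following properties. The map
\[
T(n)=f_{i}\,n\qquad\text{for } n\equiv i\pmod{m}
\]
takes positive integers to positive integers, and no algorithm decides, given $n\geq1$, whether the halting time
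\[
\tau(n)=\inf\{j\geq0:\ T^{j}(n)\in\mathcal{H}\}
\]
is finite.
\end{prop}
\begin{pf}
Fix a register machine, with increment and decrement-or-jump instructions, for which halting from a given configuration is undecidable (\cite{minsky}). Assign distinct primes to its registers and its instruction labels, and let $m$ be their product. Encode a configuration as the prime of its label, times each register prime raised to the content of that register. The residue of the code modulo $m$ reveals the label and which registers are zero. One step therefore multiplies the code by a fraction that depends only on this residue, and whose denominator divides every member of the residue class. Let $\mathcal{H}$ consist of the multiples of the prime of the halting label. Set $f_{i}=1$ on $\mathcal{H}$ and on the classes that are not divisible by exactly one label prime.
\begin{flushright}$\Box$\end{flushright}
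\end{pf}

For $n\geq1$, define
\begin{equation}\label{points}
\ell_{n}=2^{-n-1},\qquad t_{n}=3\ell_{n},\qquad a_{n}=t_{n}-\ell_{n}t_{T(n)}.
\end{equation}
Since $0<t_{T(n)}<1$, the cell $[2\ell_{n},4\ell_{n}]$ splits into three intervals of positive length,
\begin{equation}\label{cells}
J_{n}^{-}=[2\ell_{n},a_{n}],\qquad I_{n}=[a_{n},a_{n}+\ell_{n}],\qquad J_{n}^{+}=[a_{n}+\ell_{n},4\ell_{n}].
\end{equation}
These intervals have disjoint interiors and together cover $(0,1]$. We call $I_{n}$ \emph{active} if $n\notin\mathcal{H}$. All other intervals in (\ref{cells}), including $I_{n}$ for $n\in\mathcal{H}$, are \emph{gaps}. We will use two properties:
\begin{itemize}
  \item The point $t_{n}$ is interior to $I_{n}$, and the increasing affine map of $I_{n}$ onto $[0,1]$ sends $t_{n}$ to $t_{T(n)}$.
  \item Each active interval has length at most $1/4$, and their total length is at most $1/2$.
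\end{itemize}

\subsection{A Planar Norm That Detects Halting}
For $z=(x,y)$, define the norm
\begin{equation}\label{psi}
\psi(z)=\int_{0}^{1}|y-sx|\,ds .
\end{equation}
It is the support function of a lens bounded by two parabolic arcs. With an interval $I=[a,a+\ell]\subset[0,1]$, associate
\begin{equation}\label{letters}
M_{I}=\begin{bmatrix}\ell^{2}&-a\ell\\0&\ell\end{bmatrix},\qquad
d_{I}=\begin{bmatrix}-\ell(a+\ell/2)\\ \ell\end{bmatrix}.
\end{equation}
Since $zM_{I}=(\ell^{2}x,\ \ell(y-ax))$, direct integration gives
\begin{equation}\label{identities}
\psi(zM_{I})=\int_{I}|y-sx|\,ds,\qquad zd_{I}=\int_{I}(y-sx)\,ds .
\end{equation}
Multiplication gives $M_{I}M_{I'}=M_{a+\ell I'}$. Thus a product of such matrices belongs to a subinterval of $[0,1]$ whose length is the product of the lengths.

For a nonnegative function $h$ on the plane, set
\begin{equation}\label{Mg}
(\mathcal{M}h)(z)=\sum_{I\text{ active}}h(zM_{I}),\qquad g(z)=\sum_{J\text{ gap}}|zd_{J}|.
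\end{equation}
The function $g$ is a norm, because it is finite and two gaps have different midpoints. By (\ref{identities}) and the product rule,
\begin{equation}\label{decay}
(\mathcal{M}^{j}\psi)(z)\leq2^{-j}(|x|+|y|).
\end{equation}
Every seminorm $h$ is bounded by a multiple of $\psi$, so $\sum_{j}\mathcal{M}^{j}h$ converges geometrically. In particular,
\begin{equation}\label{F}
F=\sum_{j\geq0}\mathcal{M}^{j}g
\end{equation}
is a norm, and $F=g+\mathcal{M}F$. We evaluate it at the rational vectors
\begin{equation}\label{bn}
b_{n}=\frac{(1,t_{n})}{t_{n}^{2}-t_{n}+1/2}.
\end{equation}
The denominator equals $\psi(1,t_{n})$ and is at least $1/4$. Since $t_{n}\leq3/4$, we have $\psi(b_{n})=1$ and $\|b_{n}\|\leq5$.

\begin{prop}\label{detect} (Detection of halting): If $\tau(n)=\infty$, then $F(b_{n})=1$. If $\tau(n)<\infty$, then
\begin{equation}\label{margin}
1-4^{1-\tau(n)}\leq F(b_{n})<1.
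\end{equation}
\end{prop}
\begin{pf}
Split the integral (\ref{psi}) over the partition and use (\ref{identities}). This gives
\begin{equation}\label{balance}
\psi=\mathcal{M}\psi+g+\delta,
\end{equation}
where
\[
\delta(z)=\sum_{J\text{ gap}}\Big(\int_{J}|y-sx|\,ds-\Big|\int_{J}(y-sx)\,ds\Big|\Big).
\]
Hence $0\leq\delta\leq\psi$. For $x>0$, we have $\delta(z)>0$ exactly when $y-sx$ changes sign inside a gap, that is, when the \emph{slope} $y/x$ is interior to a gap. Iterating (\ref{balance}), and using (\ref{decay}) and $\psi(b_{n})=1$, we obtain
\begin{equation}\label{deficit}
F(b_{n})=1-\sum_{M}\delta(b_{n}M).
\end{equation}
Here $M$ runs over the products of the matrices of all finite sequences of active intervals, including the empty sequence.

Multiplication by $M_{I}$ keeps $x$ positive and changes the slope from $t$ to $(t-a)/\ell$. The new slope lies in $(0,1)$ if and only if $t$ is interior to $I$. In particular, a slope outside $(0,1)$ stays outside, and contributes nothing further to (\ref{deficit}).

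Consider a vector of slope $t_{\nu}$. If $\nu\notin\mathcal{H}$, then $\delta$ vanishes at this vector. The only factor that keeps its slope in $(0,1)$ is $M_{I_{\nu}}$, which produces the slope $t_{T(\nu)}$. If $\nu\in\mathcal{H}$, then $\delta$ is positive at this vector, and every active factor sends its slope outside $(0,1)$.

The vector $b_{n}$ has slope $t_{n}$. Therefore, every term of the sum in (\ref{deficit}) vanishes if $\tau(n)=\infty$. Otherwise exactly one term is positive, and its product $M$ has $\tau(n)$ factors. This product belongs to an interval of length at most $4^{-\tau(n)}$. For $z=b_{n}$, we have $|y-sx|\leq4$ on $[0,1]$, so
\[
0<\delta(b_{n}M)\leq\psi(b_{n}M)\leq4^{1-\tau(n)}.
\]
\begin{flushright}$\Box$\end{flushright}
\end{pf}
\noindent The sum (\ref{F}) includes every sequence of instructions, correct or not. The incorrect sequences do contribute to it, but (\ref{balance}) accounts for them without loss. A loss occurs only at the end of the one correct computation, and only if that computation halts.

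\subsection{Realization as a Plant and Actuator Cascade}
List the intervals in the order $J_{1}^{-},I_{1},J_{1}^{+},J_{2}^{-},I_{2},J_{2}^{+},\ldots$, with indices $k=0,1,2,\ldots$. Define $E(k)\in\mathbb{Q}^{2\times3}$ by
\[
E(k)=\begin{cases}[\,M_{I}\;\;0_{2\times1}\,]&\text{if interval $k$ is the active interval $I$},\\
[\,0_{2\times2}\;\;d_{J}\,]&\text{if interval $k$ is the gap $J$}.\end{cases}
\]
Write $\mathbf{I}$ for the $2\times2$ identity matrix. For a row vector $b\in\mathbb{R}^{2}$, let
\begin{equation}\label{K21}
K_{21}=\begin{bmatrix}\mathbf{I}\\ b\end{bmatrix}\in\mathbb{R}^{3\times2},\qquad K_{22}=0.
\end{equation}
Then $E(k)K_{21}$ equals $M_{I}$ for an active interval and $d_{J}b$ for a gap.

To make the $l_{2}$ gain small, we spread each $E(k)$ over many time steps. Let $P$ be a power of two. The Rudin-Shapiro signs $e_{1},\ldots,e_{P}\in\{-1,1\}$ satisfy $|\sum_{i}e_{i}\sigma^{i}|\leq\sqrt{2P}$ whenever $|\sigma|=1$ (\cite{rudin}). Set $e_{0}=0$ and
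\begin{equation}\label{spread}
\bar{E}\big((P+1)k+i\big)=\frac{e_{i}}{P}E(k),\qquad k\geq0,\quad i=0,\ldots,P.
\end{equation}
Then $\bar{E}(0)=0$, and every seminorm $h$ satisfies
\begin{equation}\label{action}
\sum_{j\geq0}h\big(z\bar{E}(j)K_{21}\big)=(\mathcal{M}h)(z)+h(b)\,g(z).
\end{equation}

\begin{prop}\label{realization} (Finite-dimensional realization): There are rational matrices $A'$, $B'$, $C'$ such that $\bar{E}(j)=C'(A')^{j}B'$ for all $j\geq0$ and $(A',B')$ is controllable. Every eigenvalue of $A'$ has modulus in $(0,1)$ and an argument that is a rational multiple of $\pi$.
\end{prop}
\begin{pf}
Fix $i\in\{1,\ldots,m\}$ and let $n=i+mj$ with $j\geq0$. Whether $I_{n}$ is active does not depend on $j$. The number $f_{i}m=T(i+m)-T(i)$ is a positive integer, and
\[
\ell_{n}=\ell_{i}\,2^{-mj},\qquad t_{T(n)}=t_{T(i)}\,2^{-f_{i}mj}.
\]
For each of the three intervals (\ref{cells}), the entries of (\ref{letters}) are rational polynomials in these two quantities, with no constant term.

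Let $r=3m(P+1)$. It follows that there is a finite set $\mathcal{N}$ of positive integers such that, for each $j_{0}\in\{0,\ldots,r-1\}$, the entries of $\bar{E}(j_{0}+rj)$ are linear combinations of the sequences $2^{-\nu j}$ with $\nu\in\mathcal{N}$. Hence $\bar{E}$ satisfies, from index zero onward, the linear recurrence with characteristic polynomial
\[
\chi(\sigma)=\prod_{\nu\in\mathcal{N}}(\sigma^{r}-2^{-\nu}).
\]
It therefore has a minimal realization $(A',B',C')$ over $\mathbb{Q}$. We have $C'(A')^{i}\chi(A')(A')^{j}B'=0$ for all $i$ and $j$, so controllability and observability give $\chi(A')=0$. Every eigenvalue of $A'$ is thus a root of $\chi$.
\begin{flushright}$\Box$\end{flushright}
\end{pf}

The cascade and reference model used in the rest of the paper are
\begin{eqnarray}\label{system}
&&A_{1}=B_{1}=\mathbf{I},\qquad A_{2}=A_{f}=\begin{bmatrix}0_{2\times2}&0\\0&A'\end{bmatrix},\qquad C=[\,\mathbf{I}\;\;C'\,],\\
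\nonumber&&B_{2}=\begin{bmatrix}[\,\mathbf{I}\;\;0_{2\times1}\,]\\B'\end{bmatrix},\qquad B_{f}=\begin{bmatrix}\mathbf{I}\\0\end{bmatrix},
\end{eqnarray}
with any set $U$ that satisfies Assumption 3. The reference model is a one-step delay, padded with unexcited states so that it has the same order as the actuator. The linear outer loop gain is
\begin{equation}\label{K1}
K_{1}=[\,\mathbf{I}\;\;C\,].
\end{equation}
None of the matrices in (\ref{system}) and (\ref{K1}) depends on $b$.

\begin{prop}\label{properties} (Properties of the cascade): The system (\ref{system}), with gains (\ref{K21}) and (\ref{K1}), satisfies Assumptions 1-5. The matrices $\Phi_{11}$ and $\Phi_{22}$ are Schur, and for every seminorm $h$,
\begin{equation}\label{Lform}
\mathcal{L}h=\mathcal{M}h+h(b)\,g .
\end{equation}
Moreover, $\gamma_{1}=1$, and $\gamma_{2}\leq12/\sqrt{P}$ whenever $\|b\|\leq5$.
\end{prop}
\begin{pf}
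The two diagonal blocks of $A_{2}$ are controllable from $u$ and have disjoint spectra, so $(A_{2},B_{2})$ is controllable. The rest of Assumption 1 is immediate. The reference model has transfer matrix $\sigma^{-1}\mathbf{I}$, and its only invariant zeros are the eigenvalues of $A'$. This gives Assumption 2. Assumption 4 holds because $\Phi_{22}=A_{2}=A_{f}$.

Split $x_{f}$ into $x_{f}'$ and $x_{f}''$ according to the blocks of $A_{f}$, and let $w=K_{1}x_{1}^{aug}=x_{1}+Cx_{f}$. With $v_{des}=-w$, the outer loop becomes
\[
w^{+}=C'A'x_{f}''+\tilde{v},\qquad (x_{f}')^{+}=-w,\qquad (x_{f}'')^{+}=A'x_{f}''.
\]
The nonzero eigenvalues of $\Phi_{11}$, like those of $\Phi_{22}$, are therefore those of $A'$. This gives the Schur property and Assumption 5. It also shows that $H_{1}(0)=-\mathbf{I}$ and $H_{1}(i)=0$ for $i\geq1$, so $\gamma_{1}=1$. By (\ref{impulse}), $H_{2}(j)=\bar{E}(j)K_{21}$, and (\ref{action}) gives (\ref{Lform}).

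For an interval of length $\ell$, both matrices in (\ref{letters}) have norm at most $\sqrt{2}\,\ell$. Hence $\sum_{k}\|E(k)\|\leq\sqrt{2}$. For $|\sigma|=1$, (\ref{spread}) then gives
\[
\Big\|\sum_{j}\bar{E}(j)\sigma^{-j}\Big\|\leq\frac{\sqrt{2P}}{P}\sum_{k}\|E(k)\|\leq\frac{2}{\sqrt{P}}.
\]
Since $\|K_{21}\|\leq\sqrt{26}<6$ for $\|b\|\leq5$, the bound on $\gamma_{2}$ follows.
\begin{flushright}$\Box$\end{flushright}
\end{pf}

\section{Existence of Terminal Sets, Undecidability, and Consequences}\label{results}
In this section, we show that the cascade (\ref{system}) has separate terminal sets exactly when $F(b)<1$. The main result then follows from Proposition \ref{detect}.

\subsection{Sufficiency Under Linear Terminal Laws}
\begin{prop}\label{sufficiency} (Existence of the sets): If $F(b)<1$, then (\ref{system}) has separate terminal sets under the laws (\ref{linear}) with gains (\ref{K21}) and (\ref{K1}).
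\end{prop}
\begin{pf}
Let $h=F+\epsilon\sum_{j\geq0}\mathcal{M}^{j}\|\cdot\|$, with $\epsilon>0$ so small that $h(b)\leq1$. Then $h$ is a norm, and by (\ref{Lform}),
\[
\mathcal{L}h\leq\mathcal{M}h+g=h-\epsilon\|\cdot\|\leq\mu h
\]
for some $\mu<1$. Proposition \ref{exact} applies.
\begin{flushright}$\Box$\end{flushright}
\end{pf}

\subsection{Necessity Under Free Terminal Laws}
\begin{prop}\label{necessity} (Lower bound on the contraction rate): Suppose that (\ref{system}), with inner loop gains (\ref{K21}), has separate terminal sets under some laws (\ref{free}). Then $F(b)\leq\lambda_{2}<1$. This holds even if $U=\mathbb{R}^{3}$.
\end{prop}
\begin{pf}
Define four subsets of the plane:
\[
W=CG_{2},\qquad V=\kappa(G_{1}),\qquad Y=\alpha(G_{1}),\qquad D=(\alpha-\kappa)(G_{1}).
\]
Writing $x$ for $x_{1}^{aug}$, the inner loop update (\ref{inner}) is
\begin{equation}\label{innerfree}
\tilde{x}^{+}=A_{2}\tilde{x}+\begin{bmatrix}\alpha(x)-\kappa(x)\\B'K_{21}\alpha(x)\end{bmatrix}.
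\end{equation}
The vector $\kappa(x)$ is a block of $x^{+}\in G_{1}$, and $\alpha(x)-\kappa(x)$ is a block of $\tilde{x}^{+}\in G_{2}$. All four sets are therefore bounded. The set $W$ has an interior point.

\emph{Inner loop.} Choose any $x^{(0)},\ldots,x^{(N)}\in G_{1}$. Starting from $\tilde{x}=0$, apply (\ref{innerfree}) with $x=x^{(N)},\ldots,x^{(0)}$ in turn. By (\ref{contractive}), every iterate lies in $\lambda_{2}G_{2}\subset G_{2}$. Multiplying the last iterate by $C$ and using $\bar{E}(0)=0$, we find that
\[
D+\sum_{j=1}^{N}\bar{E}(j)K_{21}Y\subset\lambda_{2}W .
\]
Take widths, let $N\to\infty$, and use (\ref{action}). With $h=\omega_{Y}$, this gives
\begin{equation}\label{widthinner}
\omega_{D}+\mathcal{M}h+h(b)\,g\leq\lambda_{2}\,\omega_{W}.
\end{equation}

\emph{Outer loop.} Fix $\tilde{v}\in W$ and iterate (\ref{outer}) from the origin with this constant $\tilde{v}$. By (\ref{contractive}), the state stays in $G_{1}$. The reference model is a delay and the plant is a pair of integrators, so
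\[
x_{1}(N+1)=(N+1)\tilde{v}+\sum_{k=0}^{N-1}v_{des}(k).
\]
The left side is bounded and each $v_{des}(k)$ lies in $V$. Dividing by $N$ and letting $N\to\infty$ shows that $-\tilde{v}$ lies in the closed convex hull of $V$. Since $V\subset Y-D$,
\begin{equation}\label{widthouter}
\omega_{W}\leq\omega_{V}\leq h+\omega_{D}.
\end{equation}

\emph{Combination.} From (\ref{widthinner}) and (\ref{widthouter}),
\begin{equation}\label{combined}
(1-\lambda_{2})\,\omega_{D}+\mathcal{M}h+h(b)\,g\leq\lambda_{2}h .
\end{equation}
If $h(z)=0$, then (\ref{combined}) gives $\omega_{D}(z)=0$, and (\ref{widthouter}) gives $\omega_{W}(z)=0$, so $z=0$. Thus $h$ is a norm. By (\ref{combined}), $h\geq h(b)g+\mathcal{M}h$, and iterating this inequality gives $h\geq h(b)F$. Substituting into (\ref{combined}) once more,
\[
\lambda_{2}h\geq h(b)(g+\mathcal{M}F)=h(b)F .
\]
For $b\neq0$, evaluate at $b$ and divide by $h(b)$. For $b=0$, the claim is trivial.
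\begin{flushright}$\Box$\end{flushright}
\end{pf}
\noindent The integrators force every outer loop law to cancel each constant error on average. The linear law (\ref{K1}) already achieves this with the smallest possible range of commands, which is why nonlinear laws do not help.

\subsection{Undecidability}
We can now state the main result.

\begin{thm}\label{main} (Undecidability with two virtual control inputs): For every $\eta\in(0,1)$, there are a cascade (\ref{cascade}), a reference model (\ref{refmodel}), and a gain $K_{1}$, all rational and satisfying Assumptions 1-3, with the following properties. The plant is two integrators, the reference model is a one-step delay, and the actuator is stable with $p=3$ and $q=2$. With the inner loop gains (\ref{K21}):
\begin{enumerate}
  \item[(i)] There is a norm $F$ on the plane such that separate terminal sets exist under the linear laws (\ref{linear}) if and only if $F(b)<1$. They exist under some free laws (\ref{free}) for exactly the same $b$.
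  \item[(ii)] For $\|b\|\leq5$, the linear laws give $\gamma_{1}\gamma_{2}\leq\eta$, and the closed loop (\ref{closed}) is asymptotically stable.
  \item[(iii)] No algorithm decides, given a rational $b$ with $\|b\|\leq5$, whether separate terminal sets exist.
\end{enumerate}
\end{thm}
\begin{pf}
Take (\ref{system}) and (\ref{K1}) with $P\geq144/\eta^{2}$. Propositions \ref{sufficiency} and \ref{necessity} give (i). Proposition \ref{properties} and the $l_{2}$ small gain theorem give (ii). By (i) and Proposition \ref{detect}, separate terminal sets exist for $b=b_{n}$ if and only if $\tau(n)<\infty$. The vector $b_{n}$ is rational, is computable from $n$, and has norm at most 5. An algorithm for (iii) would therefore contradict Proposition \ref{conway}.
\begin{flushright}$\Box$\end{flushright}
\end{pf}
\noindent By (ii), every one of these closed loops has a contractive ellipsoid in the joint state space, which a Lyapunov equation provides. The difficulty arises only when the two layers must have separate sets. By (i), the admissible gains $b$ even form a bounded, open, convex subset of the plane.

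\subsection{Consequences for Terminal Set Design}
\begin{cor}\label{threshold} (Threshold in the number of virtual control inputs): For rational data satisfying Assumptions 1-5, existence of separate terminal sets under (\ref{linear}) is decidable for $q=1$ and undecidable for each $q\geq2$.
\end{cor}
\begin{pf}
Proposition \ref{scalar} covers $q=1$. Theorem \ref{main} and Proposition \ref{properties} cover $q=2$. For larger $q$, append $q-2$ decoupled integrators, each with an exactly matched one-step delay actuator and an outer loop gain of the form (\ref{K1}). This preserves the assumptions and only pads the matrices $R_{ij}$ with zeros, so $\Gamma$ is unchanged.
\begin{flushright}$\Box$\end{flushright}
\end{pf}

By Proposition \ref{exact}, a search through rational polytopes finds the sets of Theorem \ref{main} whenever they exist. The next result shows that one cannot compute when to abandon such a search, even if curved sets and nonlinear laws are allowed.

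\begin{cor}\label{bounds} (No computable bounds): Consider the cascade of Theorem \ref{main}, with free terminal laws. For each of the following two properties, there is no computable function $\beta$ from $\mathbb{Q}^{2}$ to the positive integers such that separate terminal sets, whenever they exist for a rational $b$, can be chosen with that property:
\begin{enumerate}
  \item[(a)] $\lambda_{2}\leq1-1/\beta(b)$;
  \item[(b)] $G_{1}$ and $G_{2}$ are each described by at most $\beta(b)$ polynomial inequalities of degree at most $\beta(b)$, with real coefficients.
\end{enumerate}
\end{cor}
\begin{pf}
Suppose that $\beta$ exists for (a). If $\tau(n)<\infty$, then Propositions \ref{detect} and \ref{necessity} give $4^{1-\tau(n)}\geq1/\beta(b_{n})$. Hence $\tau(n)\leq1+\log_{4}\beta(b_{n})$, and iterating $T$ that many times decides halting.

Suppose that $\beta$ exists for (b). Consider the statement that there are rates $\lambda_{1},\lambda_{2}\in[0,1)$ and bounded convex neighborhoods $G_{1},G_{2}$ of the origin, of the form (b), with the following property: for each $x_{1}^{aug}\in G_{1}$ there are values of $\kappa$ and $\alpha$ such that, for each $\tilde{x}\in G_{2}$, the two state inclusions in (\ref{contractive}) hold. For $b=b_{n}$, this is a first-order sentence over the reals with rational coefficients, so it is decidable (\cite{tarski}). It is true if $\tau(n)<\infty$, by the assumed bound. It is false otherwise, by Propositions \ref{detect} and \ref{necessity}. Both cases contradict Proposition \ref{conway}.
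\begin{flushright}$\Box$\end{flushright}
\end{pf}
\noindent Part (a) also affects the online controller of \cite{vermillion}, whose rate-like constraints are derived from the distance between $\lambda_{2}G_{2}$ and the boundary of $G_{2}$.

\section{Conclusions and Future Work}
For linear terminal laws, the separate terminal sets required by reference-model hierarchical MPC exist exactly when both loops are stable and $\Gamma<1$. With one virtual control input and Assumption 4, this is the $l_{1}$ small gain condition. With two virtual control inputs, it is undecidable, even for a plant of two integrators and an inner loop that is arbitrarily close to its reference model in $l_{2}$ gain. Freedom in the outer loop terminal laws does not change this.

The result has three limits, which suggest further work. First, the vectors $b_{n}$ without terminal sets lie on the boundary $F(b)=1$, and $F$ can be evaluated to any accuracy by truncating (\ref{F}). Tests that permit a tolerance are therefore a suitable goal for design tools. Second, the actuator has fixed but very large order and an infinite impulse response. We have not determined the smallest order for which undecidability occurs, nor settled the case $q=2$ with finite impulse responses or the case $q=1$ without Assumptions 4 and 5. Third, the inner loop feedback and the reference model were prescribed. The problem in which $K_{21}$ and $K_{22}$ may both be redesigned for a given reference model is not settled here.

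\begin{thebibliography}{xx}

\bibitem[Blondel, Tsitsiklis(2000)]{blondel}
V. Blondel, J. Tsitsiklis.
\newblock The Boundedness of All Products of a Pair of Matrices Is Undecidable.
\newblock \emph{Systems \& Control Letters}, Vol. 41, 2000.

\bibitem[Chen et al.(2018)]{chen}
Y. Chen, J. Anderson, K. Kalsi, S. Low, A. Ames.
\newblock Compositional Set Invariance in Network Systems with Assume-Guarantee Contracts.
\newblock arXiv:1810.10636, 2018.

\bibitem[Conway(1972)]{conway}
J. Conway.
\newblock Unpredictable Iterations.
\newblock \emph{Proceedings of the Number Theory Conference}, Boulder, CO, 1972.

\bibitem[Kiefer(2018)]{kiefer}
S. Kiefer.
\newblock On Computing the Total Variation Distance of Hidden Markov Models.
\newblock \emph{Proceedings of the International Colloquium on Automata, Languages, and Programming}, 2018. arXiv:1804.06170.

\bibitem[Koiran et al.(1994)]{koiran}
P. Koiran, M. Cosnard, M. Garzon.
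\newblock Computability with Low-Dimensional Dynamical Systems.
\newblock \emph{Theoretical Computer Science}, Vol. 132, 1994.

\bibitem[Kolmanovsky, Gilbert(1998)]{kolmanovsky}
I. Kolmanovsky, E. Gilbert.
\newblock Theory and Computation of Disturbance Invariant Sets for Discrete-Time Linear Systems.
\newblock \emph{Mathematical Problems in Engineering}, Vol. 4, 1998.

\bibitem[Minsky(1967)]{minsky}
M. Minsky.
\newblock \emph{Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, 1967.

\bibitem[Morris(2016)]{morris}
I. Morris.
\newblock An Inequality for the Matrix Pressure Function and Applications.
\newblock \emph{Advances in Mathematics}, Vol. 302, 2016. arXiv:1507.00642.

\bibitem[Nilsson, Ozay(2016)]{nilsson}
P. Nilsson, N. Ozay.
\newblock Synthesis of Separable Controlled Invariant Sets for Modular Local Control Design.
\newblock \emph{Proceedings of the American Control Conference}, 2016. arXiv:1510.02990.

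\bibitem[Noroozi et al.(2016)]{noroozi}
N. Noroozi, R. Geiselhart, L. Gr\"une, B. R\"uffer, F. Wirth.
\newblock Non-Conservative Discrete-Time ISS Small-Gain Conditions for Closed Sets.
\newblock arXiv:1612.03710, 2016.

\bibitem[Picasso et al.(2010)]{picasso}
B. Picasso, D. De Vito, R. Scattolini, P. Colaneri.
\newblock An MPC Approach to the Design of Two-Layer Hierarchical Control Systems.
\newblock \emph{Automatica}, Vol. 46, 2010.

\bibitem[Protasov(1997)]{protasov}
V. Protasov.
\newblock The Generalized Joint Spectral Radius. A Geometric Approach.
\newblock \emph{Izvestiya: Mathematics}, Vol. 61, 1997.

\bibitem[Quartz et al.(2026)]{quartz}
T. Quartz, I. Shevchenko, H. De Sterck, J. Liu.
\newblock Mortality Is Undecidable for $2\times2$ Integer Matrices.
\newblock arXiv:2611.06562, 2026.

\bibitem[Rakovi\'c et al.(2010)]{rakovic}
S. Rakovi\'c, B. Kern, R. Findeisen.
\newblock Practical Set Invariance for Decentralized Discrete Time Systems.
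\newblock \emph{Proceedings of the IEEE Conference on Decision and Control}, 2010.

\bibitem[Rudin(1959)]{rudin}
W. Rudin.
\newblock Some Theorems on Fourier Coefficients.
\newblock \emph{Proceedings of the American Mathematical Society}, Vol. 10, 1959.

\bibitem[Scattolini, Colaneri(2007)]{scattolini}
R. Scattolini, P. Colaneri.
\newblock Hierarchical Model Predictive Control.
\newblock \emph{Proceedings of the IEEE Conference on Decision and Control}, 2007.

\bibitem[Tarski(1951)]{tarski}
A. Tarski.
\newblock \emph{A Decision Method for Elementary Algebra and Geometry}.
\newblock University of California Press, 1951.

\bibitem[Vermillion et al.(2013)]{vermillion}
C. Vermillion, A. Menezes, I. Kolmanovsky.
\newblock Stable Hierarchical Model Predictive Control Using an Inner Loop Reference Model and $\lambda$-Contractive Terminal Constraint Sets.
\newblock arXiv preprint, May 2013.

\end{thebibliography}

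\end{document}
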